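# Flag Ordering and the Efficiency of Two-Step Estimation in Gaussian AMP Chain Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian chain graph model under the AMP interpretation can be fitted in two steps: each variable is regressed on its parents, and an undirected graphical model is fitted to the residuals. Markov equivalent graphs may give different estimates, and we ask which graph of an equivalence class should be used. The answer is given by two graphical notions of Roverato and Studený. Two Markov equivalent graphs give the same estimate for every positive definite sample covariance matrix iff they are *strongly equivalent*. One is *flag larger* than the other iff, at every distribution in the model, the limiting Kullback–Leibler loss of its estimator is stochastically at least as large. The asymptotic generalized variance, the worst asymptotic variance inflation and the limiting null distribution of the deviance all yield the same ordering. Thus the *deflagged graphs* are exactly the optimal choices under these criteria. Their common estimator is asymptotically efficient throughout the model iff there is no essential flag. Domination of the whole asymptotic covariance matrix is a strictly stronger requirement, and we characterize it graphically as well.

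**Keywords:** chain graph, AMP Markov equivalence, strong equivalence, flag ordering, deflagged graph, two-step estimator, asymptotic efficiency

## 1. Introduction

This paper concerns chain graphs under the Markov property of Andersson, Madigan and Perlman (2001), known as the *AMP* property. Several graphs may describe one statistical model, and together they form an *AMP equivalence class*. Roverato and Studený (2006) found that such a class splits into *strong equivalence* classes, which are partially ordered by the *flag ordering*. The least of them consists of the *deflagged graphs*. These notions were introduced in order to single out a representative. They are defined by patterns of edges, and the likelihood function cannot detect them, because it depends on the model only.

Some statistical procedures, however, do depend on the graph. A basic one in the Gaussian case is the *two-step estimator* of Edwards (2000, Section 7.5), which applies least squares node by node and then fits an undirected model to the residuals. Drton and Eichler (2006) observed that it is the first cycle of their algorithm for maximum likelihood estimation. They also noted that it is the maximum likelihood estimator when every parent of a component is adjacent to the whole component, but not in general. The underlying fact, that least squares is inefficient in seemingly unrelated regressions, goes back to Zellner (1962).

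We ask how the two-step estimators of *Markov equivalent* graphs compare with one another. To our knowledge, this has not been studied. For nested sets of regressors it is known that conditioning one response on another leads to explicit maximum likelihood estimates (see Andersson and Perlman, 1994). In such comparisons one of the estimators is efficient, whereas in an AMP class all of them may be inefficient. Graphical comparisons of least squares estimators have also been obtained for total effects in acyclic directed graph models (Henckel, Perković and Maathuis, 2022; Guo and Perković, 2022). Those models have no essential flags, and the comparisons do not concern the choice of a chain graph.

It turns out that the structure found by Roverato and Studený answers the question exactly. The results below concern graphs from one AMP class. The asymptotic ones assume a fixed set of variables and independent observations from the Gaussian model.

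1. Two graphs define the same two-step estimator iff they are strongly equivalent (Theorem 10). This is an identity valid for every positive definite sample covariance matrix.

2. The flag ordering coincides with the ordering of the estimators by asymptotic accuracy throughout the model, for each of several criteria that do not depend on a parametrization (Theorem 11). The mean of the limiting loss has a closed form, with one correction term for each line that lies in a flag (Proposition 6).

3. The deflagged graphs are exactly the optimal graphs under these criteria. Any other graph is worse by an unbounded factor somewhere in the model (Corollary 12).

4. A separation condition determines when one graph is asymptotically at least as good as another for every scalar parameter, throughout the model (Theorem 13). Even a deflagged graph may fail this test.

Sections 2 and 3 collect the graphical and statistical background. Section 4 describes the derivative of the estimator and gives an example. Strong equivalence is treated in Section 5 and the flag ordering in Section 6. Section 7 discusses the results. The longer proofs are in the Appendix.

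## 2. Basic Concepts

Graphs have a finite node set $N$. Two distinct nodes are joined by at most one edge, which is an *arrow* $a\to b$ or a *line* $a-b$. The *components* of a graph are the connected components of its undirected part. The graph is a *chain graph* (CG) if its components can be arranged in a sequence, called a *chain*, such that every arrow leads from an earlier component to a later one.

The set of *parents* of $v$ is $\mathrm{pa}_G(v)=\{a: a\to v \text{ in } G\}$. A path is *descending* if each of its edges is a line or an arrow pointing forward. A node $u$ is an *ancestor* of $v$ if there is a descending path, possibly of length zero, from $u$ to $v$.

Let $a$ and $b$ be distinct non-adjacent nodes. The configuration $a\to c\leftarrow b$ is an *immorality*, and $a\to c-b$ is a *flag*. In either case $\langle\{a,b\},c\rangle$ is a *triplex*, and its two edges are *triplex edges*. Two CGs are AMP Markov equivalent iff they have the same adjacencies and triplexes (Andersson et al., 2001, Theorem 5).

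Throughout, $\mathbb H$ is a fixed AMP equivalence class. For $G,H\in\mathbb H$, we say that $G$ is *larger* than $H$, written $G\ge H$, if every arrow of $G$ is an arrow of $H$.

**Definition 1** *(strong equivalence, flag ordering; Roverato and Studený, 2006)*
Graphs $G,H\in\mathbb H$ are *strongly equivalent* if they have the same immoralities and the same flags. The graph $G$ is *flag larger* than $H$, written $G\succeq H$, if every triplex arrow of $G$ is an arrow of $H$. A flag is *essential* if it occurs in all graphs of $\mathbb H$.

Strong equivalence amounts to agreement on all triplex edges, and hence to $G\succeq H\succeq G$. We use three known results.

**(R1)** Every strong equivalence class contains a graph that is larger than all its members (Roverato and Studený, 2006, Corollary 13).

**(R2)** There are graphs $H\in\mathbb H$ with $G\succeq H$ for all $G\in\mathbb H$. They are called *deflagged*. They form one strong equivalence class, and they are the graphs all of whose flags are essential (Roverato and Studený, 2006, Propositions 6 and 8).

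**(R3)** For $G,H\in\mathbb H$, let $G\circ H$ be obtained from $G$ by replacing each line with the corresponding edge of $H$. Then $G\circ H\in\mathbb H$ (Andersson et al., 2001, Lemma 4).

**Lemma 2** *Let $G,H\in\mathbb H$.*

*(i) If $G\succeq H$, then $G\ge G\circ H$ and $G\circ H$ is strongly equivalent to $H$.*

*(ii) If $G\not\succeq H$, then $H$ has a flag $a\to c-b$ such that $b\to c$ in $G$.*

**Proof** In (i), the inequality holds by construction. A triplex arrow of $G$ is present in both $H$ and $G\circ H$. A triplex line of $G$ has the same form in $G\circ H$ as in $H$. So these two graphs agree on all triplex edges.

In (ii), some arrow $b\to c$ of $G$ belongs to a triplex $\langle\{a,b\},c\rangle$ and is not an arrow of $H$. The only remaining form of this triplex in $H$ is $a\to c-b$. ■

## 3. Estimation in Gaussian AMP Models

This section recalls the model and the estimator, following Drton and Eichler (2006).

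### 3.1 The Gaussian Model

The *parameters* of a CG $G$ are two $N\times N$ matrices $B$ and $\Omega$. The entry $B_{va}$ is zero unless $a\to v$ in $G$. The matrix $\Omega$ is positive definite, and $\Omega_{uv}$ is zero unless $u=v$ or $u-v$ in $G$. Put $\Lambda=\Omega^{-1}$. The equations
$$X_v=\sum_{a\in\mathrm{pa}_G(v)}B_{va}X_a+\varepsilon_v,\qquad \varepsilon\sim\mathcal N(0,\Lambda),$$
define a random vector with covariance matrix $\Sigma(B,\Omega)=(I-B)^{-1}\Lambda(I-B)^{-\top}$.

The resulting distributions are exactly the regular centered Gaussian distributions that are AMP Markov with respect to $G$ (Andersson et al., 2001, Section 5). The set $M$ of their covariance matrices is therefore the same for all $G\in\mathbb H$. It is a smooth manifold, and the parametrization is a diffeomorphism onto it (Drton and Eichler, 2006, proof of Theorem 1). Its dimension $d$ is the number of nodes plus the number of edges. Its codimension $f$ is the number of non-adjacent pairs.

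### 3.2 The Two-Step Estimator

**Definition 3** *(two-step estimator)*
Let $S$ be a positive definite $N\times N$ matrix.

1. Let the free entries in row $v$ of $\hat B$ be $S_{v,\mathrm{pa}_G(v)}\,(S_{\mathrm{pa}_G(v),\mathrm{pa}_G(v)})^{-1}$.

2. Let $\hat\Omega$ be the positive definite matrix with the zeros prescribed by $G$ whose inverse agrees with $(I-\hat B)S(I-\hat B)^\top$ on the diagonal and on the lines of $G$.

The *two-step estimate* is $\hat\Sigma_G(S)=\Sigma(\hat B,\hat\Omega)$.

The second step is maximum likelihood estimation in a covariance selection model (Dempster, 1972), which is a regular exponential family. Hence $\hat\Omega$ exists, is unique and depends smoothly on $S$.

Let $S_n$ be the matrix of sample second moments of $n\ge|N|$ independent observations from $\mathcal N(0,\Sigma)$, where $\Sigma\in M$. Twice the Kullback–Leibler divergence of two centered Gaussian distributions is
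$$\kappa(\Sigma_1,\Sigma_2)=\operatorname{tr}(\Sigma_2^{-1}\Sigma_1)-\log\det(\Sigma_2^{-1}\Sigma_1)-|N|.$$
The *loss* of $G$ is $n\,\kappa(\Sigma,\hat\Sigma_G(S_n))$. Its *deviance* is $n\,\kappa(S_n,\hat\Sigma_G(S_n))$, the usual goodness-of-fit statistic evaluated at the two-step estimate.

## 4. Linearization of the Estimator

All our results are derived from the derivative of $\hat\Sigma_G$ at points of the model. We first identify this derivative and then examine how it changes with $G$.

### 4.1 Estimating Equations

Let $V$ be the space of linear combinations of the variables $X_v$. Let $\mathcal S$ be the space of symmetric $N\times N$ matrices, regarded as bilinear forms on $V$. Fix $\Sigma\in M$ and equip $V$ with the inner product $\langle x,y\rangle=\Sigma(x,y)$.

Given $G\in\mathbb H$, let $P_v$ be the orthogonal projector onto the span of $\{X_a:a\in\mathrm{pa}_G(v)\}$. The errors are then $\varepsilon_v=X_v-P_vX_v$, and $\langle\varepsilon_u,\varepsilon_v\rangle=\Lambda_{uv}$. Let $\mathcal Y_G$ be the space of all $Y\in\mathcal S$ such that
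$$Y(\varepsilon_v,X_a)=0\ \text{ if } a\to v,\qquad Y(\varepsilon_u,\varepsilon_v)=0\ \text{ if } u=v \text{ or } u-v. \tag{1}$$
Finally, let $T\subseteq\mathcal S$ be the tangent space of $M$ at $\Sigma$. The dependence of these objects on $\Sigma$ is suppressed in the notation.

**Lemma 4** *For positive definite $S$, one has $\hat\Sigma_G(S)=\Sigma$ iff $S-\Sigma\in\mathcal Y_G$. The derivative $D_G$ of $\hat\Sigma_G$ at $\Sigma$ is the projector onto $T$ with kernel $\mathcal Y_G$.*

**Proof** The parametrization is injective, so $\hat\Sigma_G(S)=\Sigma$ iff $\hat B=B$ and $\hat\Omega=\Omega$. The first equality is equivalent to the normal equations $S(\varepsilon_v,X_a)=0=\Sigma(\varepsilon_v,X_a)$ for $a\to v$. Given the first, the second is equivalent to $S(\varepsilon_u,\varepsilon_v)=\Lambda_{uv}$ for $u=v$ or $u-v$. This proves the first claim.

In particular, $\hat\Sigma_G$ fixes every point of $M$. As it takes values in $M$, its derivative is a projector onto $T$. The estimator is constant on $\Sigma+\mathcal Y_G$ near $\Sigma$, so $\mathcal Y_G\subseteq\ker D_G$. The kernel has codimension $d$, and (1) consists of $d$ equations. Hence the two spaces are equal. ■

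### 4.2 Inefficiency Spectrum

Equip $\mathcal S$ with the Fisher inner product $\frac12\operatorname{tr}(\Sigma^{-1}Y\Sigma^{-1}Z)$. Then $\|Y\|^2=\frac12\sum_{i,j}Y(e_i,e_j)^2$ for any orthonormal basis $(e_i)$ of $V$. By the central limit theorem, $\sqrt n(S_n-\Sigma)$ converges in distribution to a centered Gaussian form $W$ with
$$\operatorname{Cov}\big(W(x,y),W(x',y')\big)=\langle x,x'\rangle\langle y,y'\rangle+\langle x,y'\rangle\langle y,x'\rangle. \tag{2}$$
In other words, $W$ is a standard Gaussian vector in $\mathcal S$.

The delta method shows that $\sqrt n(\hat\Sigma_G(S_n)-\Sigma)$ converges to $D_GW$, whose covariance operator is $D_GD_G^*$. The information bound for this operator is the orthogonal projector $\Pi$ onto $T$.

**Definition 5** *(inefficiency spectrum)*
The *inefficiency spectrum* of $G$ at $\Sigma$ is the list $\lambda_1(G)\ge\dots\ge\lambda_d(G)$ of eigenvalues of $D_GD_G^*$ on $T$. The *excess* is $e(G)=\sum_j(\lambda_j(G)-1)$. The graph $G$ is *efficient* at $\Sigma$ if all the eigenvalues equal one.

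Since $(D_G-\Pi)\Pi=0$, one has
$$D_GD_G^*=\Pi+(D_G-\Pi)(D_G-\Pi)^*.$$
Thus $\lambda_j(G)\ge1$ for all $j$, and $G$ is efficient iff $e(G)=0$.

In any parametrization of $M$, the $\lambda_j(G)$ are the eigenvalues of the product of the Fisher information and the asymptotic covariance matrix. So $\lambda_1(G)$ is the largest factor by which the asymptotic variance for a scalar parameter exceeds its information bound. The product of the eigenvalues is the corresponding factor for the generalized variance.

Taylor's formula gives $\kappa(\Sigma+Y,\Sigma+Z)=\|Y-Z\|^2+O(\|Y\|^3+\|Z\|^3)$. The loss and the deviance therefore converge in distribution to
$$\|D_GW\|^2\qquad\text{and}\qquad\|(I-D_G)W\|^2=\|(I-\Pi)W\|^2+\|(D_G-\Pi)W\|^2. \tag{3}$$
We call these the *limit loss* and the *limit deviance*. Their means are $d+e(G)$ and $f+e(G)$.

### 4.3 The Price of Flags

The excess can be written explicitly.

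**Proposition 6** *Let $G\in\mathbb H$, and let $\Sigma\in M$ have parameters $(B,\Omega)$ with respect to $G$. Then*
$$e(G)=-\sum_{u-v\text{ in }G}\Omega_{uv}\Lambda_{uv}\operatorname{tr}\big[(P_u-P_v)^2\big],$$
*where each line is counted once.*

The proof is in the Appendix. The flags that contain a line $u-v$ correspond to the nodes that are parents of exactly one of $u$ and $v$. Hence only lines that lie in flags contribute to the sum. The following special case will serve to tell graphs apart.

**Corollary 7** *Let $b$ and $c$ be adjacent, and let $0<\rho<1$. Let $\Sigma^\rho$ be the identity matrix with the entries $(b,c)$ and $(c,b)$ replaced by $\rho$. Then $\Sigma^\rho\in M$. If $b$ and $c$ are joined by an arrow in $G$, then $G$ is efficient at $\Sigma^\rho$. If they are joined by a line lying in exactly $t$ flags of $G$, then $e(G)=t\rho^2/(1-\rho^2)$ at $\Sigma^\rho$.*

**Proof** In the first case, $\Sigma^\rho$ arises from one non-zero regression coefficient and a diagonal $\Omega$, so the sum in Proposition 6 vanishes.

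In the second case it arises from $B=0$ and $\Lambda=\Sigma^\rho$. Only the line $b-c$ contributes, and $-\Omega_{bc}\Lambda_{bc}=\rho^2/(1-\rho^2)$. The variables at the parents of $b$ and $c$ are orthonormal, so $\operatorname{tr}[(P_b-P_c)^2]=t$. ■

As an example, consider the class consisting of $a\to c\leftarrow b$, $a\to c-b$ and $a-c\leftarrow b$. If $S$ has unit diagonal, the respective estimates of $\Sigma_{bc}$ are
$$\frac{S_{bc}-S_{ab}S_{ac}}{1-S_{ab}^2},\qquad S_{bc}-S_{ab}S_{ac},\qquad S_{bc}.$$
The immorality is efficient. The flag $a\to c-b$ has excess $\rho^2/(1-\rho^2)$, where $\rho$ is the correlation of $\varepsilon_b$ and $\varepsilon_c$. Here $f=1$, so by (3) the limit deviance of the flag is $\chi_1^2/(1-\rho^2)$. For $\rho^2=3/4$, a chi-square test at the nominal 5% level rejects the true model in about one third of large samples.

### 4.4 Passing to a Larger Graph

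The weights $-\Omega_{uv}\Lambda_{uv}$ may be negative, and both they and the projectors change with the graph. Proposition 6 therefore does not permit a term-by-term comparison of two graphs. We use instead the following result, which says that $D_G$ is block triangular and that its block diagonal part is $D_H$.

**Proposition 8** *Let $G,H\in\mathbb H$ with $G\ge H$, and let $\Sigma\in M$. There is an orthogonal decomposition $\mathcal S=\mathcal S_1\oplus\dots\oplus\mathcal S_m$ such that $A=D_G$ and $A_0=D_H$ satisfy*
$$A_0\mathcal S_i\subseteq\mathcal S_i,\qquad (A-A_0)\mathcal S_i\subseteq\bigoplus_{j>i}\mathcal S_j\qquad\text{for all } i. \tag{4}$$
*If, in addition, $G$ and $H$ are strongly equivalent, then $D_G=D_H$.*

The consequences of (4) that we need are variants of classical inequalities of Weyl (1949) and Anderson (1955).

**Lemma 9** *Let operators $A$ and $A_0$ on $\mathcal S$ satisfy (4) for some orthogonal decomposition. Then:*

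*(i) for every $s$, the product of the $s$ largest singular values of $A_0$ is at most the corresponding product for $A$;*

*(ii) $\|A_0W\|^2$ is stochastically no larger than $\|AW\|^2$;*

*(iii) $\operatorname{tr}[A_0^*(A-A_0)]=0$.*

Both proofs are in the Appendix.

## 5. Strong Equivalence

By Lemma 4, the level sets of the estimator are determined by its derivatives on $M$. Equality of derivatives thus turns into an exact identity between estimators.

**Theorem 10** *For $G,H\in\mathbb H$, the following conditions are equivalent.*

*(a) $G$ and $H$ are strongly equivalent.*

*(b) $\hat\Sigma_G(S)=\hat\Sigma_H(S)$ for every positive definite $S$.*

*(c) $\kappa(S,\hat\Sigma_G(S))=\kappa(S,\hat\Sigma_H(S))$ for every positive definite $S$.*

*(d) $G$ and $H$ have the same inefficiency spectrum at every $\Sigma\in M$.*

**Proof** Assume (a). By (R1), some graph strongly equivalent to $G$ and $H$ is larger than both. Two applications of Proposition 8 give $D_G=D_H$, and hence $\mathcal Y_G=\mathcal Y_H$, at every point of $M$. Given $S$, put $\Sigma=\hat\Sigma_G(S)$. Lemma 4 yields $S-\Sigma\in\mathcal Y_G=\mathcal Y_H$, and therefore $\hat\Sigma_H(S)=\Sigma$. This proves (b), which implies (c) and (d).

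Each of (c) and (d) implies $e(G)=e(H)$ throughout $M$. For (c), compare the means of the limit deviances. Suppose that (a) fails, say $G\not\succeq H$. Take $b$ and $c$ from Lemma 2(ii). Corollary 7 gives $e(G)=0<e(H)$ at $\Sigma^\rho$, a contradiction. ■

Condition (c) matters for structure learning. If a score such as BIC is evaluated at the two-step estimate, then two Markov equivalent graphs receive the same score for all data exactly when they are strongly equivalent.

## 6. Flag Ordering

We now compare different strong equivalence classes, first by overall measures of accuracy and then parameter by parameter.

### 6.1 Ordering by Efficiency

**Theorem 11** *For $G,H\in\mathbb H$, the following conditions are equivalent.*

*(a) $G\succeq H$.*

*(b) At every $\Sigma\in M$, one has $\prod_{j\le s}\lambda_j(H)\le\prod_{j\le s}\lambda_j(G)$ for $s=1,\dots,d$.*

*(c) At every $\Sigma\in M$, the limit loss of $H$ is stochastically no larger than that of $G$.*

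*(d) At every $\Sigma\in M$, the limit deviance of $H$ is stochastically no larger than that of $G$.*

*(e) $H$ is efficient at every $\Sigma\in M$ at which $G$ is efficient.*

**Proof** Assume (a). By Lemma 2(i) and Theorem 10, we may replace $H$ with $G\circ H$, and so assume $G\ge H$. Then $A=D_G$ and $A_0=D_H$ satisfy (4), and Lemma 9 gives (b) and (c). The operators $I-D_G$ and $I-D_H$ satisfy (4) as well, which gives (d).

Condition (b) with $s=1$ implies (e). Each of (c) and (d) implies $e(H)\le e(G)$ by taking means, and hence also implies (e). Finally, if (a) fails, then Lemma 2(ii) and Corollary 7 provide a point at which $G$ is efficient and $H$ is not. ■

Each of the three numbers $\lambda_1$, $\sum_j\lambda_j$ and $\prod_j\lambda_j$, compared throughout $M$, also characterizes the flag ordering. Indeed, the relevant inequality follows from (b) or (c), and it implies (e).

Two graphs that are incomparable in the flag ordering are thus statistically incomparable. Each of them is efficient at some point where the other is not.

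### 6.2 Deflagged Graphs and Essential Flags

**Corollary 12** *A graph $H\in\mathbb H$ satisfies the conditions of Theorem 11 for all $G\in\mathbb H$ iff it is deflagged. All deflagged graphs define the same estimator. Moreover, for a deflagged graph $H$ the following hold.*

*(i) If $G\in\mathbb H$ is not deflagged, then $\lambda_1(G)$ is unbounded on the set of points of $M$ at which $H$ is efficient.*

*(ii) $H$ is efficient throughout $M$ iff $\mathbb H$ has no essential flag.*

*(iii) Let $w_G$, $G\in\mathbb H$, be real constants with sum one. At every $\Sigma\in M$, the mean of the limit loss of the estimator $\sum_Gw_G\hat\Sigma_G$ is at least that of $\hat\Sigma_H$.*

**Proof** The first two statements follow from (R2) and Theorems 10 and 11.

In (i) we have $H\not\succeq G$. By Lemma 2(ii), some line in a flag of $G$ is an arrow in $H$. Apply Corollary 7 to this edge and let $\rho\to1$.

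For (ii), the flags of $H$ are the essential flags. If there is none, then $e(H)=0$ by Proposition 6. If there is one, then Corollary 7 gives a point with $e(H)>0$.

In (iii), the derivative of the estimator is $D_H+A$, where $A=\sum_Gw_G(D_G-D_H)$. For each $G$ we have $D_H=D_{G\circ H}$. Proposition 8 and Lemma 9(iii), applied to each $G$ separately, give $\operatorname{tr}(D_H^*A)=0$. Hence
$$E\|(D_H+A)W\|^2=E\|D_HW\|^2+E\|AW\|^2.\qquad ■$$

### 6.3 Comparison of Covariance Matrices

Say that $H$ *dominates* $G$ if $D_GD_G^*-D_HD_H^*$ is positive semidefinite at every $\Sigma\in M$. This means that no smooth scalar parameter is ever estimated with a larger asymptotic variance under $H$ than under $G$.

The criterion for domination uses the separation relation of the AMP global Markov property. We need only one fact about it. For disjoint sets of nodes, separation in $G$ holds iff the corresponding conditional independence holds for all $\Sigma\in M$ (Andersson et al., 2001; Levitz, Perlman and Madigan, 2001, Theorem 6.1). The empty set is regarded as separated from every set.

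**Theorem 13** *Let $G,H\in\mathbb H$. Then $H$ dominates $G$ iff $G\succeq H$ and the following condition holds.*

*(∗) Whenever $k-l$ in $G$, $k\to l$ in $G\circ H$, and $u$ is an ancestor of $k$ in $G\circ H$ that lies in the same component of $G$ as $k$, the sets*
$$\mathrm{pa}_G(u)\setminus\mathrm{pa}_G(k)\qquad\text{and}\qquad\mathrm{pa}_G(l)\setminus\mathrm{pa}_G(k)$$
*are disjoint and are separated by $\mathrm{pa}_G(k)$ in $G$.*

The proof is in the Appendix. To see that (∗) can fail for a deflagged graph, let $H$ consist of $p\to u-k\leftarrow q$ together with arrows from $p$, $q$ and $k$ to a fifth node $l$. Let $G$ be obtained by replacing $k\to l$ with a line. The two graphs have the same triplexes. The triplexes at $u$ and at $k$ force $u-k$ to be a line, so both flags of $H$ are essential and $H$ is deflagged. Yet both sets in (∗) equal $\{p\}$.

The failure can be made explicit. In the equations of $H$, let all errors have unit variance. Let $\rho\ne0$ be both the correlation of the errors at $u$ and $k$ and the coefficient of $k\to l$. Consider the difference between the coefficients of $p\to u$ and $p\to l$. By Facts 1 and 4 of the Appendix, its asymptotic variance is $2$ under $\hat\Sigma_H$ and $2-\rho^2$ under $\hat\Sigma_G$. An inessential flag can therefore help with a particular parameter, although it never improves on a deflagged graph under the criteria of Theorem 11.

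## 7. Conclusions

Each of the main notions in the description of an AMP class by Roverato and Studený has a counterpart in Gaussian two-step estimation. The strong equivalence classes correspond to the distinct estimators. The flag ordering compares their asymptotic accuracy, and the deflagged graphs give the best of them in the sense of Theorem 11. Essential flags account for the inefficiency that no choice of graph can remove.

In practice, a graph should be deflagged before the two-step estimator is computed. This requires no data and can be done by the deflagging procedure of Roverato and Studený (2006). Their subsequent merging of components leaves the estimate unchanged. The AMP essential graph is also deflagged (Andersson and Perlman, 2006, Lemma 3.2(a)), so the two standard representatives always give the same estimate. When essential flags are present, maximum likelihood can still improve on it, and Proposition 6 gives the mean gain in limit loss.

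Apart from the exact identities in Theorem 10, the comparisons are first-order asymptotic and assume a correctly specified Gaussian model. We have not compared finite-sample risks. It would also be useful to know how much of Theorem 11 survives for non-Gaussian errors, which Guo and Perković (2022) allow in the directed case, and for penalized versions of the two steps.

## Appendix A. Proofs

### Proof of Proposition 6

Fix $\Sigma\in M$, a graph $G\in\mathbb H$ and a chain $C_1,\dots,C_m$ for $G$. Let $E_i$ be the span of $\{\varepsilon_v:v\in C_i\}$. These spaces are mutually orthogonal. The space $V_i=E_1+\dots+E_i$ is spanned by the variables $X_v$ with $v\in C_1\cup\dots\cup C_i$. Put $V_0=\{0\}$.

Let $\mathcal S_i$ consist of the forms that vanish on $E_j\times E_{j'}$ unless $\max(j,j')=i$. Then $\mathcal S=\mathcal S_1\oplus\dots\oplus\mathcal S_m$ is an orthogonal decomposition. The component of a form in $\mathcal S_i$ is given by its restrictions to $E_i\times V_{i-1}$ and $E_i\times E_i$.

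**Fact 1** *Let $Y\in\mathcal S$ and $Z=D_GY$.*

*(a) For $v\in C_i$ and $x\in V_{i-1}$, one has $Z(\varepsilon_v,x)=Y(\varepsilon_v,P_vx)$.*

*(b) The restriction of $Z$ to $E_i\times E_i$ is the orthogonal projection of the restriction of $Y$ onto a space $T_i$ of forms on $E_i$. The complement $T_i^\perp$ consists of the forms that vanish at $(\varepsilon_u,\varepsilon_v)$ whenever $u=v$ or $u-v$.*

*In particular, $D_G\mathcal S_i\subseteq\mathcal S_i$.*

**Proof** Since $Z\in T$, it is the velocity at $t=0$ of a curve $\Sigma_t=\Sigma(B_t,\Omega_t)$ through $\Sigma$. The error $\varepsilon_v(t)$ has velocity $-b_v$ for some $b_v\in\operatorname{ran}P_v$.

Differentiating $\Sigma_t(\varepsilon_v(t),x)=0$ gives $Z(\varepsilon_v,x)=\langle b_v,x\rangle$ for all $x\in V_{i-1}$. Hence $Z(\varepsilon_v,x)=Z(\varepsilon_v,P_vx)$. As $Z-Y\in\mathcal Y_G$, this equals $Y(\varepsilon_v,P_vx)$, which proves (a).

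Let $\Omega_i$ and $\Lambda_i$ be the blocks of $\Omega$ and $\Lambda$ for $C_i$. Differentiate $\Sigma_t(\varepsilon_u(t),\varepsilon_v(t))=(\Omega_t^{-1})_{uv}$ for $u,v\in C_i$, and use $b_u,b_v\perp E_i$. This shows that the restriction of $Z$ has the matrix $-\Lambda_i\dot\Omega_i\Lambda_i$ in the basis of errors.

Let $T_i$ be the space of all such forms, where $\dot\Omega_i$ ranges over the symmetric matrices supported on the diagonal and the lines. The inner product of such a form with a form having matrix $R$ is $-\frac12\operatorname{tr}(\dot\Omega_iR)$. So $T_i^\perp$ is as stated. By (1), it contains the restriction of $Z-Y$, which proves (b). ■

We now compute $d+e(G)=E\|Z\|^2$ for $Z=D_GW$. By Fact 1(b), the restriction to $E_i\times E_i$ contributes $\dim T_i$, the number of nodes and lines in $C_i$.

Let $x$ run over an orthonormal basis of $V_{i-1}$. The Gram matrix of the errors in $C_i$ is $\Omega_i^{-1}$. Hence the restriction to $E_i\times V_{i-1}$, together with its transpose, contributes
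$$\sum_{u,v\in C_i}\Omega_{uv}\sum_xE\big[W(\varepsilon_u,P_ux)\,W(\varepsilon_v,P_vx)\big]=\sum_{u,v\in C_i}\Omega_{uv}\Lambda_{uv}\operatorname{tr}(P_uP_v),$$
by Fact 1(a) and (2). Substitute
$$2\operatorname{tr}(P_uP_v)=\operatorname{tr}P_u+\operatorname{tr}P_v-\operatorname{tr}[(P_u-P_v)^2],$$
and use $\sum_v\Omega_{uv}\Lambda_{uv}=1$. The contribution becomes
$$\sum_{u\in C_i}|\mathrm{pa}_G(u)|-\sum_{u-v\text{ in }C_i}\Omega_{uv}\Lambda_{uv}\operatorname{tr}[(P_u-P_v)^2].$$
After summation over $i$, the counts of nodes, lines and arrows add up to $d$. The proposition follows. ■

### Proof of Proposition 8

Let $G\ge H$. We keep $\varepsilon_v$ and $P_v$ for the errors and projectors of $G$, and write $\eta_v$ and $Q_v$ for those of $H$. Put
$$K(l)=\{k:\ k-l\text{ in }G\text{ and }k\to l\text{ in }H\}.$$
Then $\mathrm{pa}_H(l)$ is the disjoint union of $\mathrm{pa}_G(l)$ and $K(l)$. For $k\in K(l)$, let $\gamma_{lk}$ be the coefficient of $k\to l$ in the parametrization by $H$.

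The first observation is graphical. Conditions of the same form occur in the merging operation of Sonntag and Peña (2015); see also Peña (2018, Section 3.1).

**Fact 2** *(a) If $l-l'$ in $H$, then $K(l)=K(l')$.*

*(b) Any two distinct nodes of $K(l)$ are joined by a line in $G$.*

*(c) If $k\in K(l)$, then $\mathrm{pa}_G(k)\subseteq\mathrm{pa}_G(l)$. Equality holds if $G$ and $H$ are strongly equivalent.*

**Proof** (a) Let $k\in K(l)$. Then $k\to l-l'$ in $H$ and $k-l-l'$ in $G$. The triplexes agree, so $k$ and $l'$ are adjacent. They lie in one component of $G$, whereas in $H$ the component of $k$ precedes that of $l'$. Hence $k\in K(l')$. The reverse inclusion follows by symmetry.

(b) Two non-adjacent nodes of $K(l)$ would form a triplex at $l$ in $H$ but not in $G$. So they are adjacent, and they lie in one component of $G$.

(c) Let $a\to k$ in $G$. Then $a\to k-l$ in $G$ and $a\to k\to l$ in $H$. So $a$ and $l$ are adjacent, and the edge is $a\to l$ because $G$ is a CG. If $a\in\mathrm{pa}_G(l)\setminus\mathrm{pa}_G(k)$, then $a\to l-k$ is a flag of $G$ but not of $H$. ■

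**Fact 3** *The space $\operatorname{ran}Q_l$ is the orthogonal sum of $\operatorname{ran}P_l$ and the span of $\{\varepsilon_k:k\in K(l)\}$. Moreover,*
$$\varepsilon_l=\eta_l+\sum_{k\in K(l)}\gamma_{lk}\varepsilon_k. \tag{5}$$

**Proof** Let $k\in K(l)$. Fact 2(c) gives $X_k-\varepsilon_k\in\operatorname{ran}P_l$. Also $\varepsilon_k\perp\operatorname{ran}P_l$, since $k$ and $l$ lie in one component of $G$. This proves the first claim.

It also shows that the right-hand side of (5) differs from $X_l$ by an element of $\operatorname{ran}P_l$ and is orthogonal to $\operatorname{ran}P_l$. These two properties characterize $\varepsilon_l$. ■

Now fix a chain $L_1,\dots,L_m$ for $H$. From here on, $V_i$ and $\mathcal S_i$ refer to $H$ and this chain.

**Fact 4** *Let $Y\in\mathcal S$ and $\Delta=(D_G-D_H)Y$. For $l,l'\in L_i$ and $x\in V_{i-1}$,*
$$\Delta(\eta_l,\eta_{l'})=0,\qquad \Delta(\eta_l,x)=\sum_{k\in K(l)}\gamma_{lk}\,Y\big(\varepsilon_k,(P_l-P_k)x\big). \tag{6}$$

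**Proof** Put $Z=D_GY$ and $R=Z-Y$. Then $R\in\mathcal Y_G$. Since $Z\in T$, we have $D_HZ=Z$, and so $\Delta=D_HR$.

By Fact 2(b), the set $K(l)\cup\{l\}$ is complete in the undirected part of $G$. By (1), $R$ vanishes on all pairs of vectors from the span of $\{\varepsilon_v:v\in K(l)\cup\{l\}\}$. This span contains $\eta_l$ by (5). Hence
$$R(\eta_l,\eta_l)=0,\qquad R(\eta_l,\varepsilon_k)=0\quad\text{for }k\in K(l). \tag{7}$$
If $l-l'$ in $H$, then Fact 2(a) allows the same argument for $K(l)\cup\{l,l'\}$, which gives $R(\eta_l,\eta_{l'})=0$. Fact 1(b) for $H$ now yields the first equality in (6).

By Fact 1(a) for $H$, Fact 3 and (7),
$$\Delta(\eta_l,x)=R(\eta_l,Q_lx)=R(\eta_l,P_lx).$$
By (1), $R(\varepsilon_l,P_lx)=0$. So (5) gives
$$\Delta(\eta_l,x)=-\sum_{k\in K(l)}\gamma_{lk}R(\varepsilon_k,P_lx).$$

The vector $P_lx$ is a combination of variables from components of $G$ that precede the component of $k$. Fact 1(a) for $G$ therefore applies, and with Fact 2(c) it gives
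$$Z(\varepsilon_k,P_lx)=Y(\varepsilon_k,P_kP_lx)=Y(\varepsilon_k,P_kx).$$
Thus $R(\varepsilon_k,P_lx)=-Y(\varepsilon_k,(P_l-P_k)x)$, as required. ■

We can now finish the proof of the proposition. Fact 1 for $H$ gives $D_H\mathcal S_i\subseteq\mathcal S_i$. In (6), both $\varepsilon_k$ and $(P_l-P_k)x$ belong to $\operatorname{ran}Q_l\subseteq V_{i-1}$. Hence the component of $\Delta$ in $\mathcal S_i$ depends only on the components of $Y$ in $\mathcal S_1,\dots,\mathcal S_{i-1}$. This is (4).

If $G$ and $H$ are strongly equivalent, then $P_l=P_k$ in (6) by Fact 2(c). So $D_G=D_H$. ■

### Proof of Lemma 9

(i) Take a singular value decomposition of $A_0$ on each $\mathcal S_i$. This gives orthonormal bases $(g_a)$ and $(h_a)$ of $\mathcal S$ with $A_0g_a=\sigma_ah_a$, where $g_a$ and $h_a$ lie in the same summand. Keep $s$ indices with the largest $\sigma_a$, and list them in the order of their summands.

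By (4), the $s\times s$ matrix of inner products of $h_a$ with $Ag_b$ is triangular with diagonal entries $\sigma_a$. Its determinant is therefore their product. On the other hand, it is a submatrix of $A$ written in two orthonormal bases. So its singular values are bounded by the $s$ largest singular values of $A$, and (i) follows.

(ii) Let $W_j$ and $c_j$ be the components in $\mathcal S_j$ of $W$ and of $(A-A_0)W$. The $W_j$ are independent, and $c_j$ is a function of $W_1,\dots,W_{j-1}$. Put
$$U_i=\sum_{j\le i}\|A_0W_j+c_j\|^2+\sum_{j>i}\|A_0W_j\|^2.$$
Then $U_0=\|A_0W\|^2$ and $U_m=\|AW\|^2$. The sums $U_{i-1}$ and $U_i$ differ only in their $i$-th terms, and no other term involves $W_i$.

Condition on all $W_j$ with $j\ne i$. In the singular bases of $\mathcal S_i$, the two $i$-th terms are $\sum_a(\sigma_a\xi_a)^2$ and $\sum_a(\sigma_a\xi_a+\mu_a)^2$. Here the $\mu_a$ are constants and the $\xi_a$ are independent standard normal variables. A shift cannot increase the probability that a centered normal variable falls in a symmetric interval. So the first sum is stochastically no larger than the second. Removing the conditioning, $U_{i-1}$ is stochastically no larger than $U_i$ for each $i$, and (ii) follows.

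(iii) The operator $A_0^*(A-A_0)$ has zero diagonal blocks. ■

### Proof of Theorem 13

Domination implies condition (e) of Theorem 11, and hence $G\succeq H$. In both directions we may therefore replace $H$ with $G\circ H$, by Lemma 2(i) and Theorem 10. So assume $G\ge H$, and keep the notation from the proof of Proposition 8.

Call a triple $(u,k,l)$ *relevant* if $k\in K(l)$ and $u$ is an ancestor of $k$ in $H$ lying in the same component of $G$ as $k$.

The space $\operatorname{ran}(P_l-P_k)$ is spanned by the vectors $X_b-P_kX_b$ with $b\in\mathrm{pa}_G(l)\setminus\mathrm{pa}_G(k)$. The inner product of such a vector with $X_a$ is the partial covariance of $X_a$ and $X_b$ given the variables in $\mathrm{pa}_G(k)$. It is zero for $a\in\mathrm{pa}_G(k)$ and positive for $a=b$. Thus (∗) is equivalent to
$$\operatorname{ran}(P_l-P_k)\perp\operatorname{ran}P_u\quad\text{for all relevant }(u,k,l)\text{ and all }\Sigma\in M. \tag{8}$$

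**Fact 5** *If (8) holds, then $H$ dominates $G$.*

**Proof** It suffices to show that $(D_G-D_H)W$ and $D_HW$ are uncorrelated. For a component $C$ of $G$, let $E_C$ be the span of $\{\varepsilon_v:v\in C\}$. By (5), it contains $\eta_v$ for all $v\in C$.

By Fact 4, $(D_G-D_H)W$ is a linear function of the variables $W(\varepsilon_k,x)$ with $k\in K(l)$ and $x\in\operatorname{ran}(P_l-P_k)$. By Facts 1 and 3, $D_HW$ is a linear function of the variables $W(\eta_u,y)$ with $y\in\operatorname{ran}P_u$ or $y\in E_{C'}$, where $C'$ is the component of $u$ in $G$. By (2), the covariance of two such variables is
$$\langle\varepsilon_k,\eta_u\rangle\langle x,y\rangle+\langle\varepsilon_k,y\rangle\langle x,\eta_u\rangle. \tag{9}$$

Let $C$ be the component of $k$ in $G$, and fix a chain for $G$. There are three cases.

- If $C'$ precedes $C$, then $\varepsilon_k$ is orthogonal to $\eta_u$ and to $y$.

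- If $C'$ follows $C$, then $\eta_u$ is orthogonal to $\varepsilon_k$ and to $x$.

- If $C'=C$, then $x\perp E_C$. So (9) can be non-zero only if $y\in\operatorname{ran}P_u$ and $\langle\varepsilon_k,\eta_u\rangle\ne0$. Iteration of (5) expresses $\varepsilon_k$ through errors $\eta_w$ at ancestors $w$ of $k$ in $H$. Hence $u$ shares a component of $H$ with such a node $w$, and the triple $(u,k,l)$ is relevant. Then $\langle x,y\rangle=0$ by (8).

In every case (9) vanishes. ■

**Fact 6** *If (8) fails, then $H$ does not dominate $G$.*

**Proof** Take a relevant triple $(u,k,l)$, a point of $M$, and vectors $x\in\operatorname{ran}(P_l-P_k)$ and $y\in\operatorname{ran}P_u$ with $\langle x,y\rangle\ne0$. Let $C$ be the component of $G$ that contains the triple.

First we find a path $w_0\to\dots\to w_r=k$ in $H$, with $r\ge0$, such that $w_{j-1}\in K(w_j)$ for all $j$ and $w_0$ lies in the component of $u$ in $H$. A descending path from $u$ to $k$ in $H$ is also descending in $G$, so it stays in $C$. Follow it, starting from the trivial path consisting of $u$. At an arrow, append the new node. At a line, replace the last node with the new one, which is permitted by Fact 2(a). This produces the required path.

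Next we change the parameters of $H$ inside $C$. Give the coefficient $1$ to the arrows of this path and to $k\to l$, and the coefficient $0$ to all other arrows between nodes of $C$. On the component of $u$ in $H$, take the error concentration matrix $I-tJ$, where $J$ is the adjacency matrix of the component and $t>0$ is small. Its inverse $\sum_{j\ge0}t^jJ^j$ has positive entries, because the component is connected.

The joint distribution of the variables that precede $C$ in a chain for $G$ is unchanged. So $x$ and $y$ keep their stated properties at the new point of $M$. At this point, (5) gives $\varepsilon_k=\eta_{w_0}+\dots+\eta_{w_r}$, and therefore
$$\langle\varepsilon_k,\eta_u\rangle=\langle\eta_{w_0},\eta_u\rangle>0.$$
Also $\gamma_{uk'}=0$ for all $k'\in K(u)$, because $w_1,\dots,w_r$ and $l$ lie in later components of $H$ than $u$.

Consider the linear map $Z\mapsto\big(Z(\eta_u,y),Z(\eta_l,x)\big)$. By Facts 1 and 4, its values at $D_HW$ and at $D_GW$ are
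$$\big(W(\eta_u,y),\,W(\eta_l,x)\big)\qquad\text{and}\qquad\big(W(\eta_u,y),\,W(\eta_l,x)+W(\varepsilon_k,x)\big).$$
Subtract the covariance matrix of the first pair from that of the second. The first diagonal entry of the difference is zero. By (9), its off-diagonal entry is $\langle\varepsilon_k,\eta_u\rangle\langle x,y\rangle\ne0$. Such a matrix is not positive semidefinite. ■

Facts 5 and 6 prove the theorem.
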